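# ACCELERATED SOFT SHRINKAGE WITHOUT A LIPSCHITZ GRADIENT: MESH-INDEPENDENT RATES FOR THE IDENTIFICATION OF A DIFFUSION COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterated soft shrinkage and its accelerated version FISTA for the energy functional of diffusion coefficient identification, with positive lower and upper bounds on the coefficient and a pointwise sparsity penalty. Lorenz, Maass, and Muoi left open whether this functional has a Lipschitz derivative in $L^2$, as their convergence theory requires. In the plane we show that it does not, for every nonzero source and every pair of distinct bounds. The usual backtracking test can even reject all small steps. Nevertheless, with truncation to the bounds and an explicit constant step size, the two methods have the rates $O(1/n)$ and $O(1/n^2)$ in every dimension, and their iterates converge weakly. The constants are independent of the mesh. The methods work in $L^2$ if the data have a bounded gradient, and in a weighted $L^2$-space otherwise. The proof covers a class of functionals that are convex in the unknown and concave in its reciprocal.

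**Key words.** parameter identification, sparsity constraints, iterated soft shrinkage, FISTA, non-Lipschitz gradient, mesh independence

**AMS subject classifications.** 65K10, 65N21, 35R30, 90C25

## 1. Introduction

We consider the problem of recovering the coefficient $a$ in

$$-\operatorname{div}(a\nabla u)=y \ \text{ in }\Omega,\qquad u\in H_0^1(\Omega), \tag{1.1}$$

from an approximation $u^\delta\in H^1_0(\Omega)$ of $u$. Here $\Omega\subset\mathbb R^d$ is a bounded domain and $y\in H^{-1}(\Omega)$. For $0<\lambda<\Lambda$ we write

$$\mathcal A=\{a:\ \lambda\le a\le\Lambda\ \text{a.e.}\},\qquad \kappa=\Lambda/\lambda,\qquad \Delta=\Lambda-\lambda,$$

and $K(a)$ denotes the solution of (1.1). If $a$ is expected to differ from a background $a_{\rm ref}\in\mathcal A$ only on a small set, one is led to

$$\min_{a\in\mathcal A}\ F(a)+\alpha\Phi_p(a),\qquad F(a)=\int_\Omega a|\nabla K(a)-\nabla u^\delta|^2,\qquad \Phi_p(a)=\int_\Omega|a-a_{\rm ref}|^p, \tag{1.2}$$

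with $\alpha>0$ and $p\in[1,2]$. Although $K$ is nonlinear, $F$ is convex [12, 16]. Its derivative is the $L^1$-function

$$F'(a)=|\nabla u^\delta|^2-|\nabla K(a)|^2 .$$

Lorenz, Maass, and Muoi [18] analyzed iterated soft shrinkage [9] and accelerated versions, among them FISTA [4], in Hilbert spaces. They tested the methods on a finite element version of (1.2), where their theorems would require $F'$ to be Lipschitz continuous in $L^2$. They note that this is known only for the $L^\infty$-norm, and that their analysis does not cover the truncation needed for ellipticity. Still, they observe the predicted rates.

On a fixed mesh some Lipschitz constant exists, so the question is whether the rates survive refinement. Smoothness in $L^\infty$ cannot settle this: on high-dimensional boxes it guarantees no rate better than $1/n$, up to logarithms, for any first order method [11].

We prove that the hypothesis of [18] is false for (1.2), but that the rates hold.

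1. For $d=2$, every $y\ne0$, and every $\kappa>1$, the derivative $F'$ is not Lipschitz continuous in $L^2$ (Theorem 4.1). For $\kappa\ge26$ there is an example in which $F'(a)\notin L^2$ and the backtracking test of [4, 18] rejects every sufficiently small step (Theorem 4.2).
2. With truncation to $[\lambda,\Lambda]$ and an explicit safeguard for the step size, the gradient method of [18] has the rate $O(1/n)$ (Theorem 3.2).
3. With truncation of the iterates and the extrapolated points, and an explicit constant step size, FISTA has the rate $O(1/n^2)$ (Theorem 5.5). This is our main result.

In both cases the whole sequence converges weakly to a minimizer. The constants involve only $\lambda,\Lambda,\alpha,p,|\Omega|$, the step size bounds, $\|y\|_{H^{-1}}$, and $\|\nabla u^\delta\|_{L^2}$. If $\nabla u^\delta$ is unbounded, the step is scaled by a fixed pointwise weight computed from the data.

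The proof uses no elliptic regularity. It reduces the estimate to a scalar recursion driven by an arbitrary nonnegative sequence. In this recursion the coefficient can rise abruptly but can fall only slowly. The classical Lyapunov inequality may fail at an abrupt rise, and we show that the descent gained there pays for the whole subsequent overshoot.

Section 2 introduces the assumption that replaces Lipschitz continuity and reviews related approaches. Section 3 treats the gradient method, Section 4 the failure of the step size criterion, and Section 5 the accelerated method. Section 6 returns to the inverse problem.

## 2. A substitute for Lipschitz continuity

### 2.1. The setting

Let $(X,\mu)$ be a $\sigma$-finite measure space, and let $\mathcal A$ now be the set of measurable functions $X\to[\lambda,\Lambda]$. We consider

$$\min_{a\in\mathcal A}\Big\{\Theta(a):=C(a)+\int\psi(x,a(x))\,d\mu\Big\}. \tag{2.1}$$

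The following is assumed throughout.

ASSUMPTION 1.

1. *$\psi(\cdot,s)$ is integrable for each $s\in[\lambda,\Lambda]$. The function $\psi(x,\cdot)$ is convex and has Lipschitz constant at most $m(x)$, where $m\in L^1(\mu)$ is positive.*
2. *$C:\mathcal A\to\mathbb R$, and for each $a\in\mathcal A$ there is a nonnegative $w(a)\in L^1(\mu)$ such that, for all $b\in\mathcal A$,*

$$0\le D(b,a):=C(b)-C(a)+\int w(a)(b-a)\,d\mu\le\int w(a)\frac{(b-a)^2}{b}\,d\mu. \tag{2.2}$$

The first inequality says that $C$ is convex with subgradient $-w(a)$. The second is the tangent inequality for concavity in $1/a$. No bound on $w$ is assumed.

We use the norm $\|h\|_m^2=\int mh^2\,d\mu$. The set $\mathcal A$ is weakly compact in the corresponding Hilbert space, and weak convergence in $\mathcal A$ coincides with weak\* convergence in $L^\infty$. By (2.2) and dominated convergence, the convex functional $\Theta$ is lower semi-continuous, hence weakly so. Thus minimizers exist, and we write $\Theta^*=\min\Theta$. Since $C$ is nonincreasing,

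$$\Theta(a)-\Theta^*\le C(\lambda)-C(\Lambda)+\Delta\|m\|_{L^1}\qquad(a\in\mathcal A). \tag{2.3}$$

From now on we suppress $x$ and $d\mu$. For $\tau>0$ the proximal gradient step is defined pointwise by

$$J_\tau(a)=\operatorname*{argmin}_{s\in[\lambda,\Lambda]}\Big\{\psi(s)-w(a)s+\frac m{2\tau}(s-a)^2\Big\}.$$

Let $P$ denote truncation to $[\lambda,\Lambda]$, and put $a^+=J_\tau(a)$, $w=w(a)$. Since the slopes of $\psi$ lie in $[-m,m]$,

$$P(a+\tau w/m-\tau)\le a^+\le P(a+\tau w/m+\tau). \tag{2.4}$$

Strong convexity gives, for all $z\in[\lambda,\Lambda]$,

$$\psi(a^+)-\psi(z)+w(z-a^+)\le\frac m{2\tau}\big[(z-a)^2-(z-a^+)^2-(a^+-a)^2\big]. \tag{2.5}$$

The backtracking test of [4] and [18, (3.4)] reads

$$D(J_\tau(a),a)\le\frac1{2\tau}\|J_\tau(a)-a\|_m^2 . \tag{2.6}$$

### 2.2. Examples

EXAMPLE 2.1 (The energy functional). Let $X=\Omega$ with Lebesgue measure and

$$C(a)=\langle y,K(a)\rangle,\qquad w(a)=|\nabla K(a)|^2,\qquad \psi(s)=|\nabla u^\delta|^2s+\alpha|s-a_{\rm ref}|^p .$$

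Then $\Theta=F+\alpha\Phi_p+2\langle y,u^\delta\rangle$, and we may take

$$m=|\nabla u^\delta|^2+\alpha p\Delta^{p-1} \tag{2.7}$$

or any larger integrable function. The weak form of (1.1) gives

$$D(b,a)=\int b|\nabla K(b)-\nabla K(a)|^2,\qquad \int b\,\nabla(K(b)-K(a))\cdot\nabla\zeta=-\int(b-a)\nabla K(a)\cdot\nabla\zeta \tag{2.8}$$

for $\zeta\in H^1_0(\Omega)$. The choice $\zeta=K(b)-K(a)$ and the Cauchy–Schwarz inequality yield (2.2). This convexity and concavity of $C$ is classical in structural optimization [22].

Here $J_\tau$ is a truncated soft shrinkage step. With the shrinkage function $S_{\cdot,p}$ of [9, 18],

$$J_\tau(a)=P\Big(a_{\rm ref}+S_{\alpha\tau/m,\,p}\big(a-a_{\rm ref}-\tfrac\tau mF'(a)\big)\Big).$$

If $\nabla u^\delta$ is bounded, $m$ can be taken constant, and this is the ordinary $L^2$-step of length $\tau/m$.

EXAMPLE 2.2 (Finite elements). Let $K(a)$ be the Galerkin solution in a finite-dimensional space $V\subset H^1_0(\Omega)$, and let $u^\delta\in V$. Write $a=\sum a_i\varphi_i$ with a finite nonnegative partition of unity, for instance piecewise linear hat functions. Let $X$ be the index set with masses $\mu_i=\int\varphi_i>0$, and use the weighted $\ell^p$-penalty $\alpha\sum\mu_i|a_i-a_{{\rm ref},i}|^p$. In $w$, $\psi$, and $m$, replace each squared gradient by its average $\mu_i^{-1}\int\varphi_i|\nabla\,\cdot\,|^2$.

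The identities (2.8) persist for $\zeta\in V$. Since $(b-a)^2/b\le\sum\varphi_i(b_i-a_i)^2/b_i$, Assumption 1 holds.

EXAMPLE 2.3 (Poisson data). Let $\mu$ be finite, let $T$ be an integral operator on $X$ with nonnegative kernel and $T1=1$, and let $0\le f\in L^1$. The nonlinear part of the Kullback–Leibler discrepancy is the convex functional $C(a)=-\int f\log Ta$, with $w(a)=T^*(f/Ta)$. The upper bound in (2.2) follows from

$$\log\frac{Ta}{Tb}\le\frac{Ta}{Tb}-1\le\frac{T(a^2/b)}{Ta}-1 .$$

### 2.3. A comparison with other approaches

Universal methods [20] and line search analyses such as [21] weaken the Lipschitz condition. They still need a gradient in the Hilbert space, which may not exist here. Relative smoothness [3] gives the rate $1/n$, and this cannot be improved in general [10]. Iterations for minimization-based formulations of coefficient identification are studied in [14] under abstract convexity conditions.

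Inequality (2.2) bounds curvature by the gradient, as do the condition of [23] and its coordinatewise version [7]. Acceleration under a normwise condition of this type is proved in [17] by bounding the gradient along the iteration. In our setting the gradient may belong to $L^1$ only.

The closest earlier idea comes from packing problems [2, 8]. There the gradient is also bounded on one side. Its large components are cut off in specially designed accelerated schemes, and the error is charged to the descent step. We use a similar charging principle, but the gradient is not cut off and the iteration is FISTA.

For (1.2) one can also eliminate $a$ and minimize a smooth functional of the flux $a\nabla u$. That is a different iteration, and it does not explain the behavior of shrinkage methods in the coefficient.

## 3. The gradient method

Small steps give sufficient descent even when they fail the test (2.6).

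LEMMA 3.1. *Let $b=J_\tau(a)$, $h=b-a$, and $e=w(a)h-\psi(b)+\psi(a)$. Then $e\ge mh^2/\tau$. If (2.6) holds or $\tau\le\lambda/2$, then*

$$\Theta(a)-\Theta(b)\ge\frac1{2\kappa}\int e .$$

*Proof.* The first claim is (2.5) with $z=a$. Since $\Theta(a)-\Theta(b)=\int e-D(b,a)$, the test (2.6) gives the lower bound $\frac12\int e$.

Now let $\tau\le\lambda/2$ and write $w=w(a)$. We claim that $wh^2\le(h+\tau)e$. If $h\ge0$, then $wh\le e+mh$, so $wh^2\le he+mh^2\le(h+\tau)e$. If $h<0$, then $b<\Lambda$, and (2.4) gives $0\le w\le m(h+\tau)/\tau$, which again proves the claim. Hence

$$e-\frac{wh^2}{b}\ge\frac{a-\tau}{b}\,e\ge\frac e{2\kappa},$$

and (2.2) completes the proof. □

THEOREM 3.2. *Let $a^0\in\mathcal A$ and $a^{n+1}=J_{\tau_n}(a^n)$ with $0<\underline\tau\le\tau_n\le\overline\tau$. Suppose that each step satisfies (2.6) or $\tau_n\le\lambda/2$. Then $\Theta(a^n)$ is nonincreasing, $a^n$ converges weakly to a minimizer, and for every minimizer $a^*$*

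$$\Theta(a^n)-\Theta^*\le\frac{\|a^0-a^*\|_m^2+4\kappa\overline\tau\,(\Theta(a^0)-\Theta^*)}{2\underline\tau\,(n+1)} .$$

*Proof.* Monotonicity follows from Lemma 3.1. Integrate (2.5) with $z=a^*$, and use $D(a^*,a^n)\ge0$ and Lemma 3.1. This gives

$$2\tau_n(\Theta(a^n)-\Theta^*)\le\|a^n-a^*\|_m^2-\|a^{n+1}-a^*\|_m^2+4\kappa\overline\tau\,(\Theta(a^n)-\Theta(a^{n+1})).$$

Summation yields the rate, so all weak accumulation points are minimizers. The last term is summable, so $\|a^n-a^*\|_m$ converges for every minimizer $a^*$. Opial's lemma gives weak convergence. □

REMARK 3.3. Algorithm 1 of [18] projects a Barzilai–Borwein step onto an interval $[\tau_{\min},\tau_{\max}]$. It then multiplies the step by $q<1$ until (2.6) holds or $\tau<\tau_{\min}$. Theorem 3.2 covers this rule whenever $\tau_{\min}\le\lambda/2$. The next section shows that the backtracking need not terminate without the safeguard $\tau_{\min}$.

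## 4. The step size selection criterion

In this section we consider Example 2.1 with $d=2$. By (2.8) and the Cauchy–Schwarz inequality, every nonzero $\zeta\in H_0^1(\Omega)$ satisfies

$$D(b,a)\ge\frac{\big(\int(b-a)\nabla K(a)\cdot\nabla\zeta\big)^2}{\Lambda\int|\nabla\zeta|^2}. \tag{4.1}$$

We first answer the question raised in [18, Section 6], using the radial example of Meyers [19].

THEOREM 4.1. *Let $d=2$, $\kappa>1$, and $y\neq0$. There is no $L$ such that $D(b,a)\le L\|b-a\|_{L^2}^2$ for all $a,b\in\mathcal A$. In particular, $F'$ is not Lipschitz continuous on $\mathcal A$ with respect to $L^2$. This remains true if the coefficients are prescribed outside a disk $B\subset\subset\Omega$ on which $y$ does not vanish identically.*

*Proof.* Since $D(b,a)+D(a,b)=\int(F'(b)-F'(a))(b-a)$, the first claim implies the second. Suppose that $L$ exists. We only modify coefficients inside $B$.

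Let $x_0\in B$ be an $L^2$-Lebesgue point of $a$ and $\nabla K(a)$, with $E=\nabla K(a)(x_0)\neq0$. Obtain $b$ from $a$ by inserting on $B_r(x_0)$ whichever of $\lambda,\Lambda$ is farther from $a(x_0)$. In (4.1), take $\zeta$ to be $E\cdot(x-x_0)$ times a rescaled radial cutoff that equals one on $B_r(x_0)$ and vanishes outside $B_{2r}(x_0)$. Letting $r\to0$ gives $|E|^2\le c_0\Lambda L$ with an absolute constant $c_0$. Thus

$$|\nabla K(a)|^2\le c_0\Lambda L\quad\text{a.e. in }B,\text{ for all admissible }a. \tag{4.2}$$

Put $c=\sqrt{\lambda\Lambda}$ and $\gamma=2c/(\lambda+\Lambda)<1$. Let $a=c$ on $B$ and $u=K(a)$. Since $y\ne0$ on $B$, there is an $L^2$-Lebesgue point $x_0\in B$ of $\nabla u$ with $E=\nabla u(x_0)\ne0$. We take $x_0=0$.

Replace $a$ by the values $\lambda$ and $\Lambda$ alternately on $2j$ equal sectors of $B_r$. In logarithmic polar coordinates this is a simple laminate. By the lamination formula and the locality of $H$-convergence [1, Chapter 1], the solutions converge weakly in $H_0^1$ as $j\to\infty$. The limit $u_r$ solves (1.1) with a matrix coefficient $A_r$ that equals $a$ outside $B_r$. Inside $B_r$, its radial eigenvalue is the arithmetic mean $c/\gamma$ and its angular eigenvalue is the harmonic mean $c\gamma$. The bound (4.2) passes to $u_r$.

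Let $U(\xi)=|\xi|^{\gamma-1}E\cdot\xi$. The field $A_r(x)(\nabla U)(x/r)-cE$ is divergence free in $B_r$ and has zero normal trace. Define $\tilde u_r=u+rU(x/r)-E\cdot x$ in $B_r$ and $\tilde u_r=u$ elsewhere. Then

$$\int A_r\nabla(\tilde u_r-u_r)\cdot\nabla\zeta=\int_{B_r}(A_r-c)(\nabla u-E)\cdot\nabla\zeta\qquad(\zeta\in H_0^1(\Omega)).$$

Hence $\|\nabla(\tilde u_r-u_r)\|_{L^2}=o(r)$, and $(\nabla u_r)(r\,\cdot)\to\nabla U$ in $L^2(B_1)$. Since $\nabla U$ is unbounded, this contradicts (4.2). □

The next example is based on Kellogg's checkerboard solution [15].

THEOREM 4.2. *Let $\Omega$ be the unit disk and $\kappa\ge26$. There are $y\in L^\infty(\Omega)$ and $a\in\mathcal A$, constant on four quadrants, with the following property. For all $u^\delta$ with bounded gradient, all $\alpha,p,a_{\rm ref}$, and every admissible constant weight $m$, we have $F'(a)\notin L^2$, and (2.6) fails for all sufficiently small $\tau$.*

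*Proof.* Define $\gamma\in(0,1)$ by $\cot(\gamma\pi/4)=\sqrt\kappa$ and put $k=\kappa\gamma^2$. Since $\cot^2(\pi/16)<26$, we have $\gamma<1/4$. Since $\gamma\cot(\gamma\pi/4)$ decreases in $\gamma$, we have $k>3/2$.

In polar coordinates $(r,\vartheta)$, let $Q=\{|\cos\vartheta|<1/\sqrt2\}$. Set $a=\lambda$ on $Q$ and $a=\Lambda$ elsewhere. Define $f$ by $f(\vartheta+\pi)=-f(\vartheta)$ and

$$f(\vartheta)=\begin{cases}\cos\gamma\vartheta,&|\vartheta|\le\pi/4,\\ \sqrt\kappa\,\sin\big(\gamma(\pi/2-\vartheta)\big),&\pi/4\le\vartheta\le3\pi/4.\end{cases}$$

Then $|f|\le1$, both $f$ and $af'$ are continuous, and $(af')'=-\gamma^2af$. For $y=(4-\gamma^2)af$ we therefore have

$$u:=K(a)=(r^\gamma-r^2)f .$$

The leading part $U=r^\gamma f$ satisfies $|\nabla U|^2=kr^{2\gamma-2}$ on $Q$. Thus $F'(a)\notin L^2$.

Let $\sigma=\tau/m$ and $h=J_\tau(a)-a$, extended by zero. Define $\varepsilon$ by $\sigma k\varepsilon^{2\gamma-2}=\Delta$. By (2.4), as $\tau\to0$,

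$$h(\varepsilon\xi)\to\Delta\min(1,|\xi|^{2\gamma-2})\,\mathbf 1_Q(\xi)\quad\text{a.e.}$$

These functions are dominated by a multiple of $\min(1,|\xi|^{2\gamma-2})\in L^2(\mathbb R^2)$. Consequently,

$$\varepsilon^{-2\gamma}\,\frac{\|h\|_m^2}{2\tau}\to\frac{\pi k\Delta(1-\gamma)}{2(1-2\gamma)}. \tag{4.3}$$

In (4.1) take $\zeta(x)=\varepsilon^\gamma u(x/\varepsilon)$ on $B_\varepsilon$, extended by zero. Put

$$I=\frac{2-\gamma}{2\gamma(2+\gamma)},\qquad S=\frac{\sin(\gamma\pi/2)}{\gamma\pi/2}.$$

Dominated convergence and integration in $r$ give

$$\varepsilon^{-2\gamma}\int h\nabla u\cdot\nabla\zeta\to\Delta\int_{Q\cap\Omega}\nabla U\cdot\nabla u=\Delta I\int_Q(f'^2-\gamma^2f^2)\,d\vartheta=\pi k\Delta IS,$$

$$\varepsilon^{-2\gamma}\int|\nabla\zeta|^2=\gamma(2+\gamma)I^2\int_0^{2\pi}(f'^2+2\gamma f^2)\,d\vartheta\le\pi\gamma(2+\gamma)I^2(k+\gamma^2+4\gamma).$$

Together with (4.3), this yields

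$$\liminf_{\tau\to0}\frac{D(a+h,a)}{\|h\|_m^2/(2\tau)}\ge\frac\Delta\Lambda\cdot S^2\cdot\frac{k}{k+\gamma^2+4\gamma}\cdot\frac{2(1-2\gamma)}{\gamma(2+\gamma)(1-\gamma)}.$$

The four factors are at least $0.96$, $0.94$, $0.58$, and $2.37$. Their product exceeds $1.2$. □

## 5. The accelerated version

We now consider FISTA with a constant step size. The extrapolated point is projected onto $\mathcal A$, as in [5].

**Algorithm 1**

*Initiation:* Choose $\tau>0$, $a^0\in\mathcal A$, $a^{-1}=a^0$, and $t_0\ge0$.

*Iteration:* For $n=0,1,2,\dots$

1. $t_{n+1}=\frac12\big(1+\sqrt{1+4t_n^2}\big)$,
2. $b^n=P\big(a^n+\frac{t_n-1}{t_{n+1}}(a^n-a^{n-1})\big)$,
3. $a^{n+1}=J_\tau(b^n)$.

The choice $t_0=0$ gives the parameters of [4] and [18, Algorithm 2]. We also allow a *running start*, in which $a^{-1}\in\mathcal A$ is arbitrary and $t_0\ge1$. Note that

$$t_{n+1}^2-t_{n+1}=t_n^2,\qquad t_n+\tfrac12\le t_{n+1}\le t_n+1 .$$

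Let $N$ be the smallest index with $t_{N+1}\ge32\kappa$ and, for a running start, also $N\ge4\kappa^{3/2}$. Fix a minimizer $a^*$ and set

$$G_n=t_n^2(\Theta(a^n)-\Theta^*),\qquad z^n=a^n+\frac{a^*-a^n}{t_{n+1}},\qquad v^n=a^n+(t_n-1)(a^n-a^{n-1}).$$

The first lemma reduces the problem to a pointwise estimate.

LEMMA 5.1. *We have $G_{n+1}-G_n\le\int R_n$, where*

$$R_n=w(b^n)\Big(z^n-2b^n+\frac{(b^n)^2}{a^{n+1}}\Big)+\psi(a^{n+1})-\psi(z^n).$$

*Proof.* The upper bound in (2.2) for $D(a^{n+1},b^n)$ and the lower bound for $D(z^n,b^n)$ give $\Theta(a^{n+1})\le\Theta(z^n)+\int R_n$. By convexity, $t_{n+1}^2(\Theta(z^n)-\Theta^*)\le G_n$. Thus the integral in the statement carries the weight $t_{n+1}^2$, and the inequality proved, and used below, is

$$G_{n+1}-G_n\le t_{n+1}^2\int R_n. \qquad\square \tag{5.1}$$

### 5.1. A scalar recursion

Assume $\tau\le\lambda/(32\kappa)$ and fix $x\in X$. Let $a_n,b_n,z_n,v_n,c$ be the values of $a^n,b^n,z^n,v^n,a^*$ at $x$, divided by $\lambda$. Put

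$$\eta=\frac\tau\lambda\le\frac1{32\kappa},\qquad \omega_n=\frac{\tau\,w(b^n)(x)}{\lambda m(x)},\qquad \chi(s)=\frac{\tau\,\psi(x,\lambda s)}{\lambda^2m(x)} .$$

Then $\chi$ is convex and $\eta$-Lipschitz, and $a_{n+1}$ minimizes $\chi(s)-\omega_ns+\frac12(s-b_n)^2$ on $[1,\kappa]$. The only property of $\omega_n$ that we use is $\omega_n\ge0$.

Write $h_n=a_{n+1}-b_n$ and $g_n=b_n-z_n$. By (2.4),

$$a_{n+1}\ge\min(\kappa,\ b_n+\omega_n-\eta),\qquad h_n\ge-\eta. \tag{5.2}$$

Moreover, $R_n(x)=\lambda^2m(x)\rho_n/\tau$, where

$$\rho_n=-\omega_n\Big(g_n+\frac{h_nb_n}{a_{n+1}}\Big)+\chi(a_{n+1})-\chi(z_n). \tag{5.3}$$

Before truncation, the extrapolated point is $z_n+(v_n-c)/t_{n+1}$. Truncation does not increase the distance to $z_n$. Hence

$$U_n:=\tfrac12t_{n+1}^2g_n^2\le V_n:=\tfrac12(v_n-c)^2,\qquad V_{n+1}=\tfrac12t_{n+1}^2(a_{n+1}-z_n)^2. \tag{5.4}$$

We begin by showing that the sequence falls only slowly.

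LEMMA 5.2. *Let $s_n=\max(a_{n-1}-a_n,0)$. For $n\ge N$,*

$$s_n\le\tfrac14,\qquad |z_n-a_n|\le\tfrac1{32},\qquad g_n\ge-\tfrac9{32},\qquad z_n-2b_n+b_n^2/\kappa\le0 .$$

*Proof.* For every $n\ge0$ we have $b_n\ge a_n-s_n$. So (5.2) gives $s_{n+1}\le s_n+\eta$, and therefore $s_{n+1}^2-s_n^2\le2\eta s_{n+1}$.

Suppose that $s_n>1/4$. Let $j\ge0$ be minimal such that $s_{j+1},\dots,s_n$ are all positive. For $j\le i\le n$,

$$s_n^2-s_i^2\le2\eta(a_i-a_n)\le\frac{\kappa-1}{16\kappa},\qquad\text{so}\qquad s_i>\frac1{4\sqrt\kappa}.$$

In particular $s_j>0$, which forces $j=0$ and a running start. Then $\kappa>a_0-a_n\ge n/(4\sqrt\kappa)$, so $n<N$. This proves the first claim. The second follows from $t_{n+1}\ge32\kappa$, and the third from the first two.

Finally, put $\ell=\kappa-a_n$. Since $a_{n-1}\le\kappa$, we have $s_n\le\ell$. Thus

$$(\kappa-b_n)^2\le(\ell+s_n)^2\le\ell(\ell+3s_n)\le\ell\big(\kappa-\tfrac14\big)\le\kappa\ell\Big(1-\frac1{t_{n+1}}\Big)\le\kappa(\kappa-z_n),$$

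which is the last claim. □

Let $\omega_n'=\min(\omega_n,h_n+\eta)$. We call the index $n$ a *jump* if $\omega_n'>a_{n+1}/2$.

LEMMA 5.3. *Let $n\ge N$.*

1. *If $n$ is not a jump, then $t_{n+1}^2\rho_n\le U_n-V_{n+1}$.*
2. *If $n$ is a jump, then $\rho_n\le-\frac5{32}$ and $a_{n+1}-a_n\ge\frac3{16}$.*
3. *If $g_n>\frac14$, then $a_{n+1}-a_n\ge\frac3{16}$ and $\rho_n\le\frac76\eta(a_{n+1}-a_n)$.*

*Proof.* 1. Suppose first that $\omega_n'<\omega_n$. Then $a_{n+1}=\kappa$ by (5.2). The point $\kappa$ also minimizes $\chi(s)-\omega'_ns+\frac12(s-b_n)^2$, because the slopes of this function are at most $s-\kappa\le0$. The coefficient of $\omega_n$ in $\rho_n$ is $z_n-2b_n+b_n^2/\kappa$, which is nonpositive by Lemma 5.2.

In all cases, therefore, replacing $\omega_n$ by $\omega_n'$ keeps the minimizer and does not decrease $\rho_n$. Inequality (2.5) for $\omega_n'$ gives

$$\rho_n\le\tfrac12g_n^2-\tfrac12(a_{n+1}-z_n)^2+h_n^2\Big(\frac{\omega_n'}{a_{n+1}}-\frac12\Big).$$

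The last term is nonpositive, and (5.4) proves the claim.

2. From $h_n+\eta>(b_n+h_n)/2$ we obtain $h_n>b_n-2\eta\ge\frac{15}{16}$. Hence $\omega_n>\frac{31}{32}$ and $h_nb_n/(h_n+b_n)\ge\frac{15}{31}$. By (5.3) and Lemma 5.2,

$$\rho_n\le-\tfrac{31}{32}\big(\tfrac{15}{31}-\tfrac9{32}\big)+\eta\kappa\le-\tfrac5{32}.$$

Also $a_{n+1}-a_n\ge h_n-s_n\ge\frac{11}{16}$.

3. We have $a_{n+1}-a_n=g_n+h_n+(z_n-a_n)\ge\frac14-\frac1{32}-\frac1{32}=\frac3{16}$. By (5.2), $h_nb_n/a_{n+1}\ge-\eta(1+\eta)>-\frac14$, so the first term in (5.3) is nonpositive. Thus

$$\rho_n\le\eta|a_{n+1}-z_n|\le\eta\big(a_{n+1}-a_n+\tfrac1{32}\big)\le\tfrac76\eta(a_{n+1}-a_n).\qquad\square$$

A jump may create more momentum than the classical Lyapunov function allows. We therefore group it with the steps that follow it.

LEMMA 5.4. *Let $\iota_n=1$ if $n$ is a jump and $\iota_n=0$ otherwise. For every $n'\ge N$,*

$$\sum_{n=N}^{n'}t_{n+1}^2\Big(\rho_n+\frac{\iota_n}{128\kappa}\Big)\le V_N .$$

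*Proof.* We partition the indices $n\ge N$ into blocks, from left to right. If the next unassigned index $j$ is not a jump, it forms a block by itself. By Lemma 5.3 and (5.4), it contributes at most $U_j-U_{j+1}$.

If $j$ is a jump, the block is $\{j,\dots,k-1\}$, where $k>j$ is the first index with $g_k\le\frac14$. Every step of this block raises $a_n$ by at least $\frac3{16}$. Hence $k$ exists, and

$$k-j\le\tfrac{16}3\kappa,\qquad t_{k+1}\le t_{j+1}+\tfrac{16}3\kappa\le\tfrac76t_{j+1}.$$

Since $a_k>a_{k-1}$, we have $b_k\ge a_k$ and so $g_k\ge-\frac1{32}$. Thus $U_k\le t_{k+1}^2/32$.

The upper bounds for $\rho_{j+1},\dots,\rho_{k-1}$ in Lemma 5.3 are nonnegative, and their sum is at most $\frac76\eta\kappa\le\frac76\cdot\frac1{32}$. For $j\le i<k$ we conclude that

$$\sum_{n=j}^{i}t_{n+1}^2\rho_n+U_k\le\frac{t_{j+1}^2}{32}\Big(-5+\frac{49}{36}\Big(\frac76+1\Big)\Big)\le-\frac{t_{j+1}^2}{16}.$$

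On the other hand,

$$\sum_{n=j}^{k-1}\frac{t_{n+1}^2}{128\kappa}\le\frac{16}3\cdot\frac{49}{36}\cdot\frac{t_{j+1}^2}{128}\le\frac{t_{j+1}^2}{16}.$$

So the block, and each of its nonempty initial segments, contributes at most $-U_k\le U_j-U_k$. The contributions telescope to at most $U_N\le V_N$. □

### 5.2. Convergence

We can now prove the main result. The last step of its proof is the argument of Jang and Ryu [13] and Boţ, Fadili, and Nguyen [6] for the Lipschitz case.

THEOREM 5.5. *Let Assumption 1 hold, and let $\{a^n\}$ be generated by Algorithm 1, possibly with a running start, where*

$$0<\tau\le\frac{\lambda}{32\kappa}.$$

*Then $a^n$ converges weakly to a minimizer of (2.1). For every minimizer $a^*$ and all $n\ge N$,*

$$t_n^2(\Theta(a^n)-\Theta^*)\le t_N^2(\Theta(a^N)-\Theta^*)+\frac1{2\tau}\|v^N-a^*\|_m^2. \tag{5.5}$$

*In particular, for $t_0=0$ and all $n\ge1$,*

$$\Theta(a^n)-\Theta^*\le\frac{(64\kappa)^2\,\Gamma}{(n+1)^2},\qquad \Gamma=C(\lambda)-C(\Lambda)+\Big(\Delta+\frac{\Delta^2}{2\tau}\Big)\|m\|_{L^1}. \tag{5.6}$$

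*Proof.* Let $X_i$ be the measurable set of points at which $i$ is a jump, and put

$$\mathcal E_n=G_n+\frac1{2\tau}\|v^n-a^*\|_m^2,\qquad \epsilon_i=\frac{\lambda^2t_{i+1}^2}{\tau}\int_{X_i}m .$$

Multiply the inequality of Lemma 5.4 by $\lambda^2m/\tau$, integrate, and use (5.1). This gives

$$G_n+\frac1{128\kappa}\sum_{i=N}^{n-1}\epsilon_i\le\mathcal E_N\qquad(n\ge N).$$

Hence (5.5) holds and $\sum\epsilon_i<\infty$.

If $t_0=0$, then $N\ge1$, $t_N<32\kappa$, and $|v^N-a^*|\le t_N\Delta$. By (2.3), $\mathcal E_N$ and all $G_n$ with $n<N$ are at most $(32\kappa)^2\Gamma$. Since $t_n\ge(n+1)/2$ for $n\ge1$, we obtain (5.6).

It remains to prove weak convergence. At a jump we have $\rho_n\le0$ and, by (5.4), $V_{n+1}\le\frac12\kappa^2t_{n+1}^2$. Together with part 1 of Lemma 5.3, this gives

$$t_{n+1}^2\rho_n\le V_n-V_{n+1}+\tfrac12\kappa^2t_{n+1}^2\iota_n\qquad(n\ge N).$$

Thus $0\le\mathcal E_{n+1}\le\mathcal E_n+\frac12\kappa^2\epsilon_n$, and $\mathcal E_n$ converges for every minimizer $a^*$.

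Let $a^*$ and $\tilde a$ be weak accumulation points of $\{a^n\}$. Both are minimizers by (5.5). Subtracting their energies shows that $\langle v^n,a^*-\tilde a\rangle_m$ converges. Since

$$t_{n+1}^2a^{n+1}-t_n^2a^n=(t_{n+1}^2-t_n^2)\,v^{n+1},$$

the Stolz–Cesàro theorem shows that $\langle a^n,a^*-\tilde a\rangle_m$ converges as well. Evaluating the limit along the two subsequences gives $\|a^*-\tilde a\|_m^2=0$. Weak compactness of $\mathcal A$ completes the proof. □

The step size rule of [18, Algorithm 2] is also covered.

COROLLARY 5.6. *Let $q\in(0,1)$ and $0<\tau_{\min}\le\lambda/(32\kappa)$. Start Algorithm 1 with any $\tau>0$. Whenever (2.6) fails at $b^n$ and $\tau\ge\tau_{\min}$, replace $\tau$ by $q\tau$ and repeat Step 3. Then $\Theta(a^n)-\Theta^*=O(n^{-2})$, and $a^n$ converges weakly to a minimizer. The implied constant may depend on the index of the last reduction.*

*Proof.* The step size is constant from some index $n_1\ge1$ on. If its final value is below $\tau_{\min}$, apply Theorem 5.5 with a running start at $n_1$. Otherwise (2.6) holds for all $n\ge n_1$. Together with (2.5) and $D(z^n,b^n)\ge0$, it gives

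$$\Theta(a^{n+1})\le\Theta(z^n)+\frac{\|b^n-z^n\|_m^2-\|a^{n+1}-z^n\|_m^2}{2\tau}.$$

By convexity and (5.4), which holds for any $\tau$, the energy $\mathcal E_n$ is then nonincreasing. Both claims follow as before. □

## 6. The parameter identification problem

We return to (1.2). We use the weight (2.7), $\tau=\lambda/(32\kappa)$, and $t_0=0$. The norm of $H^{-1}$ is the one dual to $\|\nabla\cdot\|_{L^2}$.

THEOREM 6.1. *In Example 2.1, and in every discretization of Example 2.2, Algorithm 1 satisfies $\Theta(a^n)-\Theta^*\le M/(n+1)^2$ for all $a^0\in\mathcal A$ and $n\ge1$, where*

$$M=(64\kappa)^2\Big[\frac{\|y\|_{H^{-1}}^2}{\lambda}+\Big(\Delta+\frac{16\kappa\Delta^2}{\lambda}\Big)\big(\|\nabla u^\delta\|_{L^2}^2+\alpha p\Delta^{p-1}|\Omega|\big)\Big].$$

*For every minimizer $a^*$, the same bound holds for each of the following quantities:*

1. $\lambda\|\nabla K(a^n)-\nabla K(a^*)\|_{L^2}^2$;
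2. $\frac12\alpha p(p-1)\Delta^{p-2}\|a^n-a^*\|^2_{L^2(\mu)}$, *if $p>1$;*
3. $\int\max(\alpha-|F'(a^*)|,0)\,|a^n-a_{\rm ref}|\,d\mu$, *if $p=1$.*

*Proof.* The first claim follows from (5.6) and $0\le C\le\|y\|^2_{H^{-1}}/\lambda$. Put $H(s)=F'(a^*)s+\alpha|s-a_{\rm ref}|^p$. Then

$$\Theta(a)-\Theta^*=D(a,a^*)+\int\big(H(a)-H(a^*)\big).$$

By (2.2), $D(a^*+\varepsilon(a-a^*),a^*)=O(\varepsilon^2)$. Minimality of $a^*$ and convexity of $H$ therefore show that the integral is nonnegative for all $a\in\mathcal A$. Hence $a^*$ minimizes $H$ on $[\lambda,\Lambda]$ almost everywhere.

Part 1 now follows from (2.8), and part 2 from the strong convexity of $H$. For $p=1$ and $|F'(a^*)|<\alpha$, the minimizer of $H$ is $a_{\rm ref}$, which gives part 3. □

Since $M$ stays bounded as $\alpha,\delta\to0$, we obtain an a priori stopping rule. It needs neither regularity of the true coefficient nor a good initial guess.

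COROLLARY 6.2. *Let $u\in K(\mathcal A)$, $\mathcal S=\{a\in\mathcal A:K(a)=u\}$, and $\|\nabla(u^\delta-u)\|_{L^2}\le\delta$. Choose $\alpha=\alpha(\delta)$ with $\alpha\to0$ and $\delta^2/\alpha\to0$. In Example 2.1, let $a_\delta$ be the iterate after $\lceil1/\delta\rceil$ steps. As $\delta\to0$, every weak\* accumulation point of $a_\delta$ minimizes $\Phi_p$ on $\mathcal S$. For $p>1$ this minimizer is unique, and $a_\delta$ converges to it in $L^2(\Omega)$.*

*Proof.* For $a\in\mathcal S$ we have $F(a)\le\Lambda\delta^2$. Theorem 6.1 gives

$$F(a_\delta)+\alpha\Phi_p(a_\delta)\le(\Lambda+M)\delta^2+\alpha\Phi_p(a).$$

Hence $\nabla K(a_\delta)\to\nabla u$ in $L^2$ and $\limsup\Phi_p(a_\delta)\le\inf_{\mathcal S}\Phi_p$. Passing to the limit in the weak form of (1.1) shows that every accumulation point lies in $\mathcal S$. By lower semi-continuity it minimizes $\Phi_p$ there.

The set $\mathcal S$ is convex, so for $p>1$ the minimizer is unique. Weak convergence and convergence of $\Phi_p$ give convergence in $L^p$, and hence in $L^2$ by boundedness. □

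## 7. Conclusion

In the plane, the energy functional does not have a Lipschitz derivative in $L^2$ unless the source vanishes, and the quadratic model may fail to majorize it for all small steps. The rates observed in [18] have a different explanation: the functional is convex in the coefficient, and its nonlinear part is concave in the reciprocal. With two-sided truncation, a pointwise penalty, and the step sizes above, this gives the mesh-independent rates $O(1/n)$ and $O(1/n^2)$ and weak convergence of the iterates.

We have not optimized the constants. The analysis does not cover penalties that couple different points, such as wavelet or total variation penalties. Nor does it cover truncation from below only, or the third algorithm of [18]. Norm convergence of the coefficients for $p=1$ also remains open.

## REFERENCES

[1] G. ALLAIRE, *Shape Optimization by the Homogenization Method*, Springer, New York, 2002.

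[2] Z. ALLEN-ZHU AND L. ORECCHIA, *Nearly linear-time packing and covering LP solvers*, Math. Program., 175 (2019), pp. 307–353.

[3] H. H. BAUSCHKE, J. BOLTE, AND M. TEBOULLE, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res., 42 (2017), pp. 330–348.

[4] A. BECK AND M. TEBOULLE, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[5] S. BONETTINI, F. PORTA, AND V. RUGGIERO, *A variable metric forward-backward method with extrapolation*, SIAM J. Sci. Comput., 38 (2016), pp. A2558–A2584.

[6] R. I. BOŢ, J. FADILI, AND D.-K. NGUYEN, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, arXiv preprint, 2025.

[7] M. CRAWSHAW, M. LIU, F. ORABONA, W. ZHANG, AND Z. ZHUANG, *Robustness to unbounded smoothness of generalized SignSGD*, in Adv. Neural Inf. Process. Syst. 35, 2022.

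[8] F. CRIADO, D. MARTÍNEZ-RUBIO, AND S. POKUTTA, *Fast algorithms for packing proportional fairness and its dual*, in Adv. Neural Inf. Process. Syst. 35, 2022.

[9] I. DAUBECHIES, M. DEFRISE, AND C. DE MOL, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[10] R.-A. DRAGOMIR, A. B. TAYLOR, A. D'ASPREMONT, AND J. BOLTE, *Optimal complexity and certification of Bregman first-order methods*, Math. Program., 194 (2022), pp. 41–83.

[11] C. GUZMÁN AND A. NEMIROVSKI, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[12] D. N. HÀO AND T. N. T. QUYEN, *Convergence rates for Tikhonov regularization of coefficient identification problems in Laplace-type equations*, Inverse Problems, 26 (2010), 125014.

[13] U. JANG AND E. K. RYU, *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, arXiv:2510.23513, 2025.

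[14] B. KALTENBACHER AND K. V. HUYNH, *Iterative regularization for constrained minimization formulations of nonlinear inverse problems*, arXiv:2101.05482, 2021.

[15] R. B. KELLOGG, *On the Poisson equation with intersecting interfaces*, Appl. Anal., 4 (1974), pp. 101–129.

[16] I. KNOWLES, *Parameter identification for elliptic problems*, J. Comput. Appl. Math., 131 (2001), pp. 175–194.

[17] H. LI, J. QIAN, Y. TIAN, A. RAKHLIN, AND A. JADBABAIE, *Convex and non-convex optimization under generalized smoothness*, in Adv. Neural Inf. Process. Syst. 36, 2023.

[18] D. A. LORENZ, P. MAASS, AND P. Q. MUOI, *Gradient descent for Tikhonov functionals with sparsity constraints: theory and numerical comparison of step size rules*, Electron. Trans. Numer. Anal., 39 (2012), pp. 437–463.

[19] N. G. MEYERS, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa (3), 17 (1963), pp. 189–206.

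[20] Y. NESTEROV, *Universal gradient methods for convex optimization problems*, Math. Program., 152 (2015), pp. 381–404.

[21] S. SALZO, *The variable metric forward-backward splitting algorithm under mild differentiability assumptions*, SIAM J. Optim., 27 (2017), pp. 2153–2181.

[22] K. SVANBERG, *On the convexity and concavity of compliances*, Struct. Optim., 7 (1994), pp. 42–46.

[23] J. ZHANG, T. HE, S. SRA, AND A. JADBABAIE, *Why gradient clipping accelerates training: a theoretical justification for adaptivity*, in International Conference on Learning Representations, 2020.

**Correction.** The statement of Lemma 5.1 omits the factor $t_{n+1}^2$ in front of the integral. It should read $G_{n+1}-G_n\le t_{n+1}^2\int R_n$. This is inequality (5.1), which is the form proved and the only form used.
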